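# Upper and Lower Convergence Rate Estimates for the Subgradient Method with Rank-Two Metric Correction on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxation subgradient method with rank-two correction of the metric matrix is invariant under linear changes of variables. Its rate on a strongly convex function of $n$ variables with a Lipschitz gradient is therefore governed by the condition number $\kappa$ in the best coordinate system. Tovbis, Krutikov and Kazakovtsev estimated the error after $k$ iterations by $O(\exp(-ck/(n\kappa^2)))$. For the same method and parameter range, we prove the estimate $O(\exp(-ck/(n\kappa)))$, with either exact or Wolfe line search. We also prove a lower estimate for exact line search, with constant parameters or with the adaptive rule of those authors. For all sufficiently large $n$ and $\kappa$, there is a function on which the relative error is at least $\frac12\exp(-Ck/(\kappa\min\{n,\sqrt\kappa\}))$ at every iteration. In this setting, the first power of $\kappa$ is thus optimal in every sufficiently large dimension. If also $\kappa\ge n^2$, the worst-case exponent has the exact order $1/(n\kappa)$. Both results cover Shor's r-algorithm.

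**Keywords:** minimization; subgradient method; space dilation; convergence rate; lower bound

**MSC:** 90C53; 90C25

## 1. Introduction

We study the minimization of a strongly convex function $f$ on $\mathbb R^n$ with a Lipschitz gradient. Second derivatives are not assumed to exist. Part of the ill-conditioning of such a problem can be removed by a linear change of variables, and we write $\kappa$ for the condition number that remains. A method whose rate depends on $\kappa$, although it is not given the change of variables, is said in [1] to have the Newtonian property.

Relaxation subgradient methods (RSMs) with space dilation go back to Shor's r-algorithm [2], which dilates the space along the difference of successive gradients. Burke, Lewis and Overton [3] proved its linear convergence on quadratic functions of two variables. Rank-two versions, which also contract the space along a second direction, were studied in [4,5]. The closest result to ours is Theorem 7 of Tovbis, Krutikov and Kazakovtsev [1]. It gives linear convergence of the rank-two RSM under exact line search, with an exponent of order $1/(n\kappa^2)$ per iteration. We know of no better estimate for this method on this class, and of no lower estimate in terms of $\kappa$.

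More is known about the BFGS method. The trace and determinant technique of [6,7] has led to global estimates with an exponent of order $1/\kappa$ and no factor $1/n$ [8–10]. This raises two questions about the RSM: which power of $\kappa$ is correct, and is the factor $1/n$ necessary? Each direction of the RSM contains a multiple of the preceding one, as in the conjugate gradient method, so even an exponent proportional to $1/\sqrt\kappa$ is conceivable.

We obtain the following results without changing the method.

1. The exponent is at least of order $1/(n\kappa)$ throughout the parameter range of [1]. The same holds for the Wolfe line search (Theorem 1).
2. Suppose the line search is exact and the parameters are constant or chosen by the rule of [1]. For all sufficiently large $n$ and $\kappa$, the exponent can be $O(1/(\kappa\min\{n,\sqrt\kappa\}))$ along an entire infinite trajectory (Theorem 2). The two estimates have the same order when $\kappa\ge n^2$.

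The proof of Theorem 1 is short. It combines the trace and determinant argument of [1] with cocoercivity of the gradient, which plays a similar role for BFGS [6,10]. Most of the work is in Theorem 2. As in the counterexamples of [11–13], we prescribe a trajectory first and find the function afterwards. The construction borrows three tools: smooth convex interpolation [14], the chains of orthogonal gradients familiar from classical lower bounds [15], and Assouad's embedding theorem [16].

Section 2 describes the class of functions, and Section 3 describes the method. Section 4 proves the upper estimate. Section 5 shows how a choice of gradients can control the metric matrix, and Section 6 uses this to prove the lower estimate. Conclusions are given in Section 7.

## 2. The Class of Functions and Its Irreducible Conditioning

Write $g(x)=\nabla f(x)$, $g_k=g(x_k)$, $f_k=f(x_k)$ and $f^*=\min f$.

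**Condition 1.** *The function $f$ is strongly convex on $\mathbb R^n$ with constant $\rho>0$, and its gradient is Lipschitz with constant $L$.*

Such functions satisfy [15]

$$\|g(x)\|^2\ge2\rho(f(x)-f^*),\tag{1}$$

$$f(x)-f(x')-\langle g(x'),x-x'\rangle\ge\frac{\|g(x)-g(x')\|^2}{2L}.\tag{2}$$

For a nonsingular matrix $V$, let $\rho_V,L_V$ be the constants of $f$ in the variables $\hat x=Vx$. Put

$$\kappa_V=L_V/\rho_V,\qquad\kappa(f)=\inf_V\kappa_V.$$

We need a converse to (2). It is a version of the interpolation theorem of [14], and we give the proof because our data are infinite.

**Lemma 1.** *Let $0<2\rho\le L'$, and let a bounded sequence of triples $(x_k,g_k,f_k)$ satisfy, for all $k,l$,*

$$D_{kl}:=f_k-f_l-\langle g_l,x_k-x_l\rangle\ge\rho\|x_k-x_l\|^2+\|g_k-g_l\|^2/L'.$$

*Then some function satisfying Condition 1 with constants $\rho$ and $L'+\rho$ has value $f_k$ and gradient $g_k$ at every $x_k$.*

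**Proof of Lemma 1.** Put $h_k=f_k-\rho\|x_k\|^2/2$ and $u_k=g_k-\rho x_k$. Then

$$h_k-h_l-\langle u_l,x_k-x_l\rangle=D_{kl}-\tfrac\rho2\|x_k-x_l\|^2\ge\|u_k-u_l\|^2/(2L').$$

The function $\psi(u)=\sup_k\{\langle u,x_k\rangle-h_k+\|u-u_k\|^2/(2L')\}$ is finite and strongly convex with constant $1/L'$. At $u=u_l$ the supremum is attained for $k=l$, so $x_l\in\partial\psi(u_l)$. The conjugate $\psi^*$ therefore has an $L'$-Lipschitz gradient, with $\psi^*(x_l)=h_l$ and $\nabla\psi^*(x_l)=u_l$. Take $f=\psi^*+\rho\|\cdot\|^2/2$. □

## 3. The Subgradient Method with Rank-Two Correction

**Algorithm 1** ([1], Algorithm 2, with general parameters).

1. Choose $x_0$ and a matrix $H_0\succ0$. Set $k=0$.
2. If $g_k=0$, stop. Otherwise put $s_k=H_kg_k$ and $x_{k+1}=x_k-\gamma_ks_k$, where $\gamma_k$ minimizes $f(x_k-\gamma s_k)$.
3. Put $y_k=g_k-g_{k+1}$ and $p_k=g_{k+1}-\dfrac{\langle y_k,H_kg_{k+1}\rangle}{\langle y_k,H_ky_k\rangle}y_k$.
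4. Choose $\alpha_k,\beta_k$ and compute
$$H_{k+1}=H_k-\Big(1-\frac1{\alpha_k^2}\Big)\frac{H_ky_ky_k^TH_k}{\langle y_k,H_ky_k\rangle}-\Big(1-\frac1{\beta_k^2}\Big)\frac{H_kp_kp_k^TH_k}{\langle p_k,H_kp_k\rangle},\tag{3}$$
omitting the last term if $p_k=0$. Increase $k$ and return to step 2.

The r-algorithm is the case $\beta_k=1$. The recurrences keep their form under the substitution $\hat x=Vx$, $\hat g=V^{-T}g$, $\hat H=VHV^T$ ([1], Theorem 6). They also keep their form when $H_0$ is multiplied by a positive number. Denote

$$A_k=H_k^{-1},\qquad a_k=\langle g_k,H_kg_k\rangle,\qquad b_k=\langle g_{k+1},H_kg_{k+1}\rangle.$$

The upper estimate uses the first of the following conditions, and the lower estimate uses the second.

**Condition 2.** *For some $\alpha$, some $\delta>1$ and all $k$, we have $1\le\alpha_k\le\alpha$, $0<\beta_k\le1$ and $\alpha_k^2\beta_k^2\ge\delta$.*

**Condition 3.** *For some $0<\beta\le1$ and $\alpha>1/\beta$, the pair $(\alpha_k,\beta_k)\in[1,\alpha]\times[\beta,1]$ is a fixed locally Lipschitz function of $b_k/a_k$. It equals $(\alpha,\beta)$ when this ratio is sufficiently small or sufficiently large.*

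Constant parameters with $\beta\le1<\alpha\beta$ satisfy both conditions. So does the adaptive rule of [1]. That rule sets $\alpha_k^2=1/(2\theta_k)$ and $\beta_k^2=1/(2(1-\theta_k))$. Under exact search, $\theta_k$ is the projection of

$$\Big[1+\frac{(a_k+b_k+(M_A-1)\min\{a_k,b_k\})^2}{(M_A-1)^2a_kb_k}\Big]^{-1}$$

onto a fixed segment in $(0,1/2)$, where $M_A>1$ is a constant. This expression depends only on $b_k/a_k$ and tends to zero as the ratio tends to $0$ or $\infty$.

For $A=H^{-1}\succ0$, $u\ne0$ and $c>0$, define the dilation

$$\mathcal R_c[u]A=A+(c-1)\frac{uu^T}{\langle u,Hu\rangle}.$$

It multiplies $\det A$ by $c$ and divides $Hu$ by $c$. It leaves $Hv$ unchanged if $\langle v,Hu\rangle=0$. The result lies between $\min\{1,c\}A$ and $\max\{1,c\}A$, and the factors of successive dilations along the same vector multiply. Since $y_k$ and $p_k$ are $H_k$-orthogonal, (3) is equivalent to

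$$A_{k+1}=\mathcal R_{\beta_k^2}[p_k]\,\mathcal R_{\alpha_k^2}[y_k]\,A_k.\tag{4}$$

## 4. Upper Estimate on Strongly Convex Functions with Lipschitz Gradient

Besides exact search, we allow any step satisfying the Wolfe conditions

$$f_k-f_{k+1}\ge c_1\gamma_ka_k,\qquad\langle g_{k+1},s_k\rangle\le c_2a_k,\qquad0<c_1<c_2<1.\tag{5}$$

Let $\operatorname{Sp}$ denote the trace. For $\hat A_0=(VH_0V^T)^{-1}$, put

$$\Psi_V=\ln\frac{\operatorname{Sp}\hat A_0}{n(\det\hat A_0)^{1/n}}\le\ln\operatorname{cond}\hat A_0.$$

**Theorem 1.** *Let Conditions 1 and 2 hold. For every nonsingular $V$, the iterates of Algorithm 1 satisfy*

$$f_k-f^*\le(f_0-f^*)\exp\Big\{-\frac{2c_*}{(\alpha^2-1)\kappa_V}\Big(\frac{k\ln\delta}{n}-\Psi_V\Big)\Big\},\tag{6}$$

*where $c_*=1$ for exact search and $c_*=c_1(1-c_2)$ for the search (5).*

**Proof of Theorem 1.** By invariance, we may work in the variables $\hat x=Vx$ and omit the hats. Put $\Delta_k=f_k-f^*$ and $e_k=\ln(\Delta_k/\Delta_{k+1})$. We may assume that all gaps considered are positive. Since $H_k\succeq I/\operatorname{Sp}A_k$, inequality (1) gives

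$$a_k\ge\frac{2\rho_V\Delta_k}{\operatorname{Sp}A_k},\qquad b_k\ge\frac{2\rho_V\Delta_{k+1}}{\operatorname{Sp}A_k}.$$

Under exact search, $\langle g_{k+1},s_k\rangle=0$. Hence $\langle y_k,H_ky_k\rangle=a_k+b_k$, and (2) gives $\|y_k\|^2\le2L_V(\Delta_k-\Delta_{k+1})$. Therefore

$$\frac{\|y_k\|^2}{\langle y_k,H_ky_k\rangle\operatorname{Sp}A_k}\le\kappa_V\frac{\Delta_k-\Delta_{k+1}}{\Delta_k+\Delta_{k+1}}=\kappa_V\tanh\frac{e_k}2\le\frac{\kappa_Ve_k}2.$$

Under (5), we have $\langle y_k,s_k\rangle\ge(1-c_2)a_k$. Adding two copies of (2) gives $\|y_k\|^2\le L_V\gamma_k\langle y_k,s_k\rangle$. The Cauchy–Schwarz inequality gives $\langle y_k,H_ky_k\rangle\ge\langle y_k,s_k\rangle^2/a_k$. Thus

$$\frac{\|y_k\|^2}{\langle y_k,H_ky_k\rangle}\le\frac{L_V\gamma_k}{1-c_2}\le\frac{L_V(\Delta_k-\Delta_{k+1})}{c_*a_k}\le\frac{\kappa_Ve_k}{2c_*}\operatorname{Sp}A_k.$$

In both cases, (4) and $\beta_k\le1$ imply

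$$\ln\operatorname{Sp}A_{k+1}-\ln\operatorname{Sp}A_k\le\frac{(\alpha^2-1)\kappa_V}{2c_*}e_k.$$

Sum these inequalities and use $\operatorname{Sp}A_k\ge n(\det A_k)^{1/n}\ge n\delta^{k/n}(\det A_0)^{1/n}$. This gives (6). □

For exact search, the coefficient of $k$ in (6) is $\kappa_V$ times the one stated in Theorem 7 of [1]. Relative accuracy $\varepsilon$ is reached in $O(n\Psi_V+n\kappa_V\ln(1/\varepsilon))$ iterations.

## 5. Control of the Metric Matrix by the Choice of Gradients

From now on, the search is exact and Condition 3 holds. All constants may depend on the parameter rule. Put

$$\sigma=\alpha^2\beta^2>1,\qquad\chi=1-\beta^2/\alpha^2\in(0,1).$$

Given $H_0$, call a sequence of nonzero vectors $g_0,g_1,\dots$ *admissible* if $\langle g_{k+1},s_k\rangle=0$ for all $k$, with the matrices generated by (3). No function is involved yet. For such a sequence,

$$p_k=\frac{b_kg_k+a_kg_{k+1}}{a_k+b_k},\qquad\langle p_k,H_kp_k\rangle=\frac{a_kb_k}{a_k+b_k}.$$

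Writing $g_{k+1}=p_k-b_ky_k/(a_k+b_k)$, we obtain

$$s_{k+1}=\frac{b_k(\beta_k^{-2}-\alpha_k^{-2})s_k+(a_k\beta_k^{-2}+b_k\alpha_k^{-2})H_kg_{k+1}}{a_k+b_k}.\tag{7}$$

When one of two successive gradients is much longer than the other, $y_k$ is almost parallel to the longer one and $p_k$ to the shorter one. In coordinates where $A_k=I$, this gives

$$A_{k+1}=\begin{cases}\mathcal R_{\beta^2}[g_{k+1}]\mathcal R_{\alpha^2}[g_k]A_k+O(\sqrt{b_k/a_k}),&b_k/a_k\to0,\\[2pt]\mathcal R_{\alpha^2}[g_{k+1}]\mathcal R_{\beta^2}[g_k]A_k+O(\sqrt{a_k/b_k}),&a_k/b_k\to0.\end{cases}\tag{8}$$

Induction in (3) also shows that

$$H_kv=H_0v\quad\text{if $v$ is $H_0$-orthogonal to }g_0,\dots,g_k.\tag{9}$$

The next lemma lets us prescribe a search direction exactly.

**Lemma 2.** *Suppose that $\varkappa=\langle g_k,d\rangle/\sqrt{a_k\langle d,A_kd\rangle}$ is positive and sufficiently small. Then there is an admissible $g_{k+1}$ for which $s_{k+1}$ is a positive multiple of $d$. Moreover, $b_k/a_k=O(\varkappa^2)$, and $g_{k+1}$ equals*

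$$\frac{\langle g_k,d\rangle}{\chi\langle d,A_kd\rangle}A_kd$$

*up to a relative error $O(\varkappa)$ in the $H_k$-norm.*

**Proof of Lemma 2.** Take $g_{k+1}=\lambda(A_kd-\langle g_k,d\rangle g_k/a_k)$ with $\lambda>0$. This vector is orthogonal to $s_k$, and $b_k=\lambda^2\langle d,A_kd\rangle(1-\varkappa^2)$. For small $t=b_k/a_k$, the terms in (7) containing $s_k$ cancel exactly when

$$\frac{\chi\sqrt t}{1+(1-\chi)t}=\frac{\varkappa}{\sqrt{1-\varkappa^2}}.$$

This equation has a solution $\sqrt t=(\varkappa/\chi)(1+O(\varkappa^2))$, which determines $\lambda$ and gives the assertions. □

Long runs of iterations with almost no progress will be built from orthogonal gradients. Define the *model chain* in $\mathbb R^N$ by $A_1=\mathcal R_{\alpha^2}[e_1]I$ and $g_k=e_k$, $k=1,\dots,N$, where the $e_k$ are the coordinate vectors. For this chain, put $B=\mathcal R_{\alpha^2}[e_N]A_N$.

**Lemma 3.** *Nonzero vectors that are pairwise orthogonal with respect to the initial matrix $H$ form an admissible sequence, and*

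$$\langle g_i,s_k\rangle=0\quad(i>k),\qquad0\le\langle g_i,s_k\rangle\le\chi^{k-i}a_k\quad(i\le k).\tag{10}$$

*For the model chain, there is $C_0\ge1$ independent of $N$ such that $\|B\|,\|B^{-1}\|\le C_0$ and $\|\sum_{k\in J}s_k/a_k\|\le C_0|J|^{1/2}$ for every index set $J$.*

**Proof of Lemma 3.** The equalities follow from (9). For $i\le k$, formula (7) gives

$$\frac{\langle g_i,s_{k+1}\rangle}{a_{k+1}}=\frac{a_k(\beta_k^{-2}-\alpha_k^{-2})}{a_k\beta_k^{-2}+b_k\alpha_k^{-2}}\cdot\frac{\langle g_i,s_k\rangle}{a_k}.$$

The first factor lies in $[0,\chi]$, which proves (10).

In the model chain, the matrix with columns $s_k/a_k$ therefore has norm at most $1/(1-\chi)$. This bounds the sums over $J$. Since $b_k=1$, formula (7) gives $a_k\in[\alpha^{-2},\beta^{-2}]$. By (4),

$$A_N\preceq\alpha^2I+\alpha^2\sum_k(e_k-e_{k+1})(e_k-e_{k+1})^T\preceq5\alpha^2I.$$

By (3),

$$H_N\preceq I+\beta^{-2}(1+\alpha^2)\sum_k(H_kp_k)(H_kp_k)^T,\qquad H_kp_k=\frac{a_k}{1+a_k}\Big(\frac{s_k}{a_k}+e_{k+1}\Big).$$

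The matrix with columns $H_kp_k$ has norm at most $1+1/(1-\chi)$. Both bounds for $B$ follow. □

The next lemma restores a well-conditioned metric in a bounded number of steps, while keeping one component of each gradient in a prescribed set. Let $E=X\oplus U=\mathbb R^m\oplus\mathbb R^r$, and let $\xi^1,\dots,\xi^m$ be the coordinate vectors of $X$.

**Lemma 4.** *Fix $m$ and $K\ge1$. For every sufficiently large $\Gamma$ there are $r$ and $T_0$ such that the following holds for all sufficiently small $\mu>0$. Suppose that*

$$I\preceq A_0\preceq KI,\quad0<\|g_0\|\le K,\quad u_1\in X,\quad K^{-1}\le\|u_1\|\le K,\quad\langle u_1,s_0\rangle=0.$$

*Then there is an admissible sequence $g_0,\dots,g_T$ in $E$, with $T\le T_0$, such that:*

*(a) $g_k=\mu^{-3(T+1-k)}(u_k+O(\mu))$ for $k\ge1$, uniformly in the data, where $u_2,\dots,u_T$ are unit vectors and $u_T\in U$;*

*(b) the $X$-component of $g_1$ is $\lambda_1u_1$, and that of each later $g_k$ is $\lambda_k\xi^i$ for some $i$, with all $\lambda_k\ge1$;*

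*(c) the matrix $\bar A=\mathcal R_{\beta^2}[g_T]A_T$ satisfies*

$$\frac{\beta^4\Gamma}{2(m+1)}I\preceq\bar A\preceq2\sigma\Gamma I,$$

*and its $X$-block is within $2\alpha^4K$ in norm of a diagonal matrix.*

**Proof of Lemma 4.** We first construct the limiting process suggested by (8):

$$A^{(1)}=\mathcal R_{\alpha^4}[u_1]\mathcal R_{\beta^2}[g_0]A_0,\qquad A^{(k)}=\mathcal R_\sigma[u_k]A^{(k-1)}\quad(2\le k<T).$$

Here $\beta^2I\preceq A^{(1)}\preceq\alpha^4KI$. Write $H$ for the current inverse matrix, which only decreases from $A^{(1)}$ onward. Successive vectors $u_k$ must be $H$-orthogonal.

Put $T_1=m\lceil\log_\sigma(\Gamma/\beta^2)\rceil$ and $r=2T_1+m+3$. Diagonalize the form $H_0$ on the subspace of $U$ that is $H_0$-orthogonal to $X$ and $g_0$. This gives $2T_1+2$ orthonormal *reserve vectors*, which are $H_0$-orthogonal to each other, to $X$ and to $g_0$.

*First phase.* For each $i$, dilate along $\xi^i$ as long as $\langle\xi^i,H\xi^i\rangle>1/\Gamma$. After $u_1$, and after every use of a vector $\xi^i$, insert a new reserve vector. This ensures orthogonality.

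Each use of $\xi^i$ divides $\langle\xi^i,H\xi^i\rangle$ by $\sigma$, so there are at most $T_1$ uses in total. The coefficients of the added terms $\xi^i(\xi^i)^T$ sum to at most $(\sigma-1)\Gamma\sum_{l\ge0}\sigma^{-l}=\sigma\Gamma$ for each $i$. The reserve vectors together add a matrix of norm at most $\sigma K$. Let $Q$ be the $U$-block of $H$. Since $Q^{-1}$ does not exceed the $U$-block of $A$, the eigenvalues of $Q$ now lie in $[((\alpha^4+\sigma)K)^{-1},\beta^{-2}]$.

*Second phase.* Take three orthonormal eigenvectors $e,e',e''$ of $Q$. Dilate along a unit vector in $\operatorname{span}(e',e'')$ that is $Q$-orthogonal to the last reserve vector. The vector $e$ remains an eigenvector and is $Q$-orthogonal to the vector just used. Complete $e$ to an orthonormal eigenbasis of the new $Q$.

A dilation along a member of this basis divides its eigenvalue by $\sigma$ and preserves the others. Bringing an eigenvalue into $(1/(\sigma\Gamma),1/\Gamma]$ takes $\log_\sigma\Gamma+O(1)$ dilations, with the remainder bounded independently of $\Gamma$. For large $\Gamma$, no basis vector needs more than half of all these dilations. They can therefore be arranged in a cycle with distinct neighbors. Perform them in this order, starting from $e$. Finally, let $u_T$ be a basis vector different from the last one used. The length $T$ has a bound $T_0$ independent of the data.

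We now have $A^{(T-1)}=A^{(1)}+\Omega_X\oplus\Omega_U$, where $0\preceq\Omega_X\preceq\sigma\Gamma I$ is diagonal. Since $Q^{-1}$ is the Schur complement of the $X$-block of $A^{(T-1)}$, we also have $0\preceq\Omega_U\preceq Q^{-1}\preceq\sigma\Gamma I$. The diagonal blocks of $H$ have norms at most $m/\Gamma$ and $1/\Gamma$. Hence

$$\frac{\Gamma}{m+1}I\preceq A^{(T-1)}\preceq(\sigma\Gamma+\alpha^4K)I.$$

Thus $\mathcal R_{\beta^4}[u_T]A^{(T-1)}$ satisfies (c) with a margin.

*Passage to the actual process.* If $u_k\in X$, let $v_k$ be a reserve vector not used elsewhere in the first phase. If $u_k\in U$, let $v_k=u_k$. Put $g_k=\mu^{-3(T+1-k)}\tilde u_k$, where

$$\tilde u_k=\begin{cases}u_k+\mu v_k+\tau_kv_{k-1},&u_k\in X,\\u_k+\mu^2\xi^1+\tau_kv_{k-1},&u_k\in U.\end{cases}$$

For $k=1$ the last term is absent, and $g_1$ is admissible. For $k\ge2$, determine $\tau_k$ from $\langle g_k,s_{k-1}\rangle=0$.

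We show by induction that $\tau_k=O(\mu)$. If this holds up to index $k$, then (8) shows that $A_k$ is within $O(\mu)$ of its limiting value, which differs from $A^{(k)}$ by a dilation along $u_k$. There are two cases.

- If $u_k\in U$, then $\langle u_{k+1},H_k\tilde u_k\rangle=O(\mu)$, while $\langle v_k,H_k\tilde u_k\rangle$ is bounded away from zero.
- If $u_k\in X$, then $u_{k+1}$ is a new reserve vector, so $\langle u_{k+1},H_k\tilde u_k\rangle=0$ by (9). Only the term $\mu^2\xi^1$ needs compensation. By (7) and (9), $\langle v_k,H_k\tilde u_k\rangle\ge\mu/(\alpha^2K)$.

In both cases $\tau_{k+1}=O(\mu)$. This proves (a) and shows that $\bar A=\mathcal R_{\beta^4}[u_T]A^{(T-1)}+O(\mu)$, which gives (c). All $v_k$ lie in $U$, so (b) holds. □

## 6. Lower Estimate of the Convergence Rate

The slow trajectory will consist of small clusters of iterates near points $P_0,P_1,\dots$. Successive points are at relative distance about $\eta$, where $\eta$ has order $\kappa^{-1/2}$. Their function values differ by a relative amount of order $\eta^2$. Inside each cluster, a bounded number of steps restores the metric, and a long orthogonal chain then delays the method.

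### 6.1. The Centers of the Clusters

Assouad's theorem [16] states that if $(\mathcal X,d)$ is a doubling metric space, then $(\mathcal X,d^{1/2})$ admits a bi-Lipschitz embedding in a finite-dimensional Euclidean space. Apply it to a circle, scale the image into the ball of radius $1/2$, and lift it to the unit hemisphere. This gives an absolute constant $m$ and a periodic curve $z:\mathbb R\to\mathbb R^{m-2}$ with $\|z\|=1$ and

$$K_1|s-t|\le\|z(s)-z(t)\|^2\le K_2|s-t|.\tag{11}$$

The right inequality holds for all $s,t$, and the left one for $|s-t|\le2\tau_0$, with some $\tau_0>0$. By rescaling time, we take $K_1$ to be a sufficiently large absolute constant. Note that $\tau_0\le2/K_1$.

For small $\eta$, let $t_0=0$, and let $t_{j+1}$ be the largest $t\in[t_j,t_j+2\tau_0]$ with $\|z(t)-z(t_j)\|\le\eta$. With $z_j=z(t_j)$, we have

$$\|z_{j+1}-z_j\|=\eta,\qquad\frac{\eta^2}{K_2}\le t_{j+1}-t_j\le\frac{\eta^2}{K_1},\qquad\|z_i-z_j\|\ge\eta\ \text{ if }0<|t_i-t_j|\le2\tau_0.\tag{12}$$

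Identify $X=\mathbb R^m$ with $\mathbb C\oplus\mathbb R^{m-2}$. For $\omega\in(0,1)$ and $\Lambda\ge1$, put

$$R_j=e^{-t_j},\qquad P_j=R_j(e^{\mathrm i\omega t_j},z_j),\qquad\nu_j=\big(\Lambda(1+\mathrm i/\omega)e^{\mathrm i\omega t_j},z_j\big),$$

$$\nu_j^\pm(c)=\nu_j+c\,(0,z_{j\pm1}-z_j),\qquad0\le c\le3/4.$$

In the hyperplane through $\nu_j$ orthogonal to $\nu_j$, take a regular simplex with center $\nu_j$ and circumradius $\eta/10$. Its vertices $\xi_j^1,\dots,\xi_j^m$ form a basis of $X$.

**Lemma 5.** *There is an absolute constant $\Lambda$ such that, for every $\omega\in(0,1)$ and all sufficiently small $\eta$, the following hold.*

*(a) If $t_i\ge t_j-1/\omega$, then $\langle\xi,P_j-P_i\rangle\ge|R_i-R_j|$ for every $\xi=\xi_j^l$. The same is true for $\xi=\nu_j^+(c)$ if $i\ne j+1$, and for $\xi=\nu_j^-(c)$ if $i\ne j-1$.*

*(b) We have*

$$\frac14\le\frac{\langle\xi_j^l,P_j-P_{j+1}\rangle}{\eta^2R_j}\le1,\qquad\Big|\frac{\langle\nu_j^\pm(c),P_j-P_{j\pm1}\rangle}{\eta^2R_j}-\Big(\frac12-c\Big)\Big|\le\frac1{20}.$$

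**Proof of Lemma 5.** Put $\tau=t_i-t_j$ and $\zeta=\|z_i-z_j\|$. Direct calculation gives

$$R_j^{-1}\langle\nu_j,P_j-P_i\rangle=\Lambda\phi(\tau)+1-e^{-\tau}+\tfrac12e^{-\tau}\zeta^2,\tag{13}$$

where $\phi(\tau)=1-e^{-\tau}(\cos\omega\tau+\omega^{-1}\sin\omega\tau)$. For $\tau\ge-1/\omega$,

$$\phi(\tau)\ge\tfrac12\big(1-e^{-\tau}(1+\tau)\big)\ge0.$$

This is immediate for $\tau\ge0$. For $\tau<0$, it follows by integrating $\phi'(\tau)=(1+\omega^2)e^{-\tau}\omega^{-1}\sin\omega\tau\le\tau e^{-\tau}/2$.

We can therefore choose $\Lambda$, independently of $\omega$, so that $\Lambda\phi(\tau)\ge3(1+e^{-\tau})$ when $|\tau|\ge\tau_0$ and $\tau\ge-1/\omega$. Replacing $\nu_j$ by $\xi$ changes (13) by $O(\eta)(1+e^{-\tau})$. This proves (a) in that range.

Now let $0<|\tau|\le\tau_0$. Then $\eta\le\zeta\le2$ and $|\tau|\le\zeta^2/K_1$. With absolute constants in the remainders, (13) equals $\Lambda\phi(\tau)+\zeta^2/2+O(\zeta^2/K_1)$, and $\|P_j-P_i\|\le R_j\zeta(1+O(1/K_1))$.

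Passing from $\nu_j$ to $\xi_j^l$ changes (13) by at most $\zeta^2/10+O(\zeta^2/K_1)$. Passing to $\nu_j^\pm(c)$ changes it by

$$-c\langle z_{j\pm1}-z_j,z_i-z_j\rangle+O(\zeta^2/K_1).$$

The inner product is $\eta^2$ if $i=j\pm1$, with the matching sign. Otherwise, by (12), it equals $\frac12(\eta^2+\zeta^2-\|z_i-z_{j\pm1}\|^2)\le\zeta^2/2$.

For large $K_1$, every product in (a) is thus at least $R_j\zeta^2/10\ge|R_i-R_j|$. For neighboring indices, $\zeta=\eta$ and $\Lambda\phi(\tau)=O(\eta^4)$, which gives (b). □

Put $t_{ij}=\min\{1,|t_i-t_j|\}$ and $\bar R=\max\{R_i,R_j\}$. For fixed $\omega$ and $i\ne j$, formulas (11) and (12) give

$$\eta^2=O(t_{ij}),\qquad\|P_i-P_j\|=O(\bar R\,t_{ij}^{1/2}),\qquad\|\nu_i-\nu_j\|=O(t_{ij}^{1/2}).\tag{14}$$

### 6.2. Construction of a Slow Trajectory

**Theorem 2.** *Let the parameter rule satisfy Condition 3. There are constants $n_0,\kappa_0,C$, depending only on the rule, with the following property. For all $n\ge n_0$ and $\kappa\ge\kappa_0$, there are a function $f$ on $\mathbb R^n$ satisfying Condition 1, with $\kappa(f)\le\kappa$, and a point $x_0$ that is not its minimizer, such that Algorithm 1 with $H_0=I$ and exact search satisfies*

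$$f_k-f^*\ge\frac12(f_0-f^*)\exp\Big\{-\frac{Ck}{\kappa\min\{n,\sqrt\kappa\}}\Big\}\qquad\text{for all }k\ge0.\tag{15}$$

**Proof of Theorem 2.** We may use any $H_0\succ0$, since a final change of variables makes it the identity and preserves $\kappa(f)$. We work in $E\oplus W$, where $E=X\oplus U$ and $W=\mathbb R^N$. Superscripts denote components.

The constants $K,\Gamma,\mu,\omega$ and a small step parameter $h$ are fixed in this order, depending only on the rule. We then take any sufficiently small $\eta$ and any $1\le N\le1/\eta$. A number $\varepsilon_1>0$ is chosen last. Constants in $O(\varepsilon_j)$ may depend on $\eta$ and $N$, but other implied constants do not. No implied constant depends on the cluster index $j$, and those in $O(h)$ do not depend on $h$.

**Step 1. Coordinates.** The *local coordinates* of a gradient in $E$ at index $j$ are its coordinates in the basis consisting of the vectors $R_j\xi_j^l$ and of $\eta R_j$ times the coordinate vectors of $U$. Displacements have the dual coordinates, divided by $\eta^2R_j^2$. Thus products of gradients with displacements are measured in units of $\eta^2R_j^2$.

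Within factors depending only on $m$, the local norm of $R_j\xi$ equals

$$\min_\lambda\big(|\lambda|+\|\xi-\lambda\nu_j\|/\eta\big).$$

Since $\|\nu_{j+1}-\nu_j\|\le2\eta$, the local norms at successive indices are equivalent within such factors. A displacement of local norm $1$ has Euclidean norm $O(\eta R_j)$, and its product with $\nu_j$ is $O(\eta^2R_j)$.

For a matrix $A$ on $E\oplus W$, let $A_E$ be its $E$-block, let $S$ be the Schur complement of that block, and put $Y=A_{WE}A_E^{-1}$. Represent gradients as $(\xi,w+Y\xi)$ and displacements as $(u-Y^Tv,v)$. In the *sheared coordinates* $(\xi,w)$ and $(u,v)$, the matrix is $A_E\oplus S$. The shear preserves displacements lying in $E$ and the $W$-component of every displacement.

We construct the trajectory in stages. Each stage is described in the sheared coordinates of its initial matrix, with indices restarted from zero. At the start of stage $j\ge1$, we require:

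- (i) $x_0^E$ is within $O(h)$ of $P_{j-1}$ in the local norm, and $s_0\in E$ is a positive multiple of $x_0^E-P_j$. In particular, $g_0\in E$.
- (ii) In local coordinates, $\|g_0\|\le K$ and $\operatorname{cond}A_E\le K$.
- (iii) In Euclidean norms, $\varepsilon_j:=(\|S\|\,\|A_E^{-1}\|)^{1/2}\le2^{1-j}\varepsilon_1$, $\operatorname{cond}S\le2C_0^2$, and $Y=O(\varepsilon_1)$.

Put $F_j=\chi R_j^2/8$. Stage $0$ is the single point $P_0$ with value $F_0$. There we take $A_E=I$ in local coordinates, $Y=0$, and $S$ a sufficiently small multiple of the identity. The gradient is the multiple of $A_E(P_0-P_1)$ whose local coordinates sum to $1$. Its $X$-coordinates are positive by Lemma 5(b). Conditions (i)–(iii) then hold for $j=1$.

**Step 2. Restoring the metric.** Move along $-s_0$ to the point $x_1$ with $x_1^E=P_j$, and set $f_1=F_j$. By Lemma 5(b) and (i), some $c\in[1/4,3/4]$ makes $u_1=R_j\nu_j^-(c)$ orthogonal to $s_0$. Its local norm is bounded above and below by constants depending only on $m$.

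After scaling $A$, apply Lemma 4 in local coordinates to obtain $g_1,\dots,g_T\in E$ and $\bar A$. These steps do not change $S$. For $k=1,\dots,T$, put

$$\gamma_ka_k=h^k\eta^2R_j^2,\qquad x_{k+1}=x_k-\gamma_ks_k,\qquad f_{k+1}=f_k-\tfrac12h^k\eta^2R_j^2.\tag{16}$$

Step $k$ has local length $O(h^k)$.

Let $d=x_{T+1}^E-P_{j+1}$. By Lemma 5(b), its local $X$-coordinates lie in $[1/5,2]$, and its $U$-component is $O(h)$. For large $\Gamma$ and small $h$, Lemma 4(c) shows that all $X$-coordinates of $\bar Ad$ are at least $\beta^4\Gamma/(20(m+1))$. Let $q$ be the multiple of $\bar Ad$ whose $X$-coordinates sum to $1$. Then $q^X$ is a convex combination of the $R_j\xi_j^l$, and the local norm of $q$ is bounded in terms of $m,\alpha,\beta$ alone.

By Lemma 5(b), we can choose $\nu^+=\nu_j^+(c')$ orthogonal to $P_j-P_{j+1}$. Define $G=\lambda q+(1-\lambda)R_j\nu^++\tau u_T$ by the two linear equations

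$$\langle G,d\rangle=\chi\langle q,d\rangle,\qquad\langle G,s_T\rangle=0.\tag{17}$$

In local coordinates, $\langle R_j\nu^+,d\rangle$ and $\langle u_T,d\rangle$ are $O(h)$. The quantities $\langle q,d\rangle$ and $\langle u_T,s_T\rangle/\|s_T\|$ are bounded away from zero independently of $\mu$. For small $h$, the system thus has a solution with $\lambda=\chi+O(h)\in[\chi/2,1]$, and the local norm of $G$ is bounded independently of $\mu$.

By Lemma 4(a), a sufficiently small $\mu$ now ensures that

$$|\langle g,s_k\rangle|\le a_k/4\qquad\text{for }1\le k\le T,\quad g\in\{g_{k+1},\dots,g_T,G,q\}.\tag{18}$$

Both $G$ and $q$ equal $R_j(\nu_j+O(\eta))$ in the Euclidean norm, so

$$\|G-q\|=O(\eta R_j).\tag{19}$$

**Step 3. The orthogonal chain.** Choose an orthogonal matrix $Z$ such that $ZBZ^T$ and $S$ have a common eigenbasis, with their eigenvalues in opposite orders. Then

$$\operatorname{cond}(S^{1/2}ZBZ^TS^{1/2})\le\max\{\operatorname{cond}S,\operatorname{cond}B\}.\tag{20}$$

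Let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and put

$$\ell=\frac{\eta R_j}{\|S\|^{1/2}},\qquad\Sigma=\Big(I-\frac{\langle G,H_TG\rangle}{\ell^2}\mathbf 1\mathbf 1^T\Big)^{1/2},\qquad g_{T+l}=(G,\ \ell S^{1/2}Z\Sigma e_l),\quad l=1,\dots,N.$$

The matrix $\Sigma$ is well defined because $\langle G,H_TG\rangle/\ell^2=O(\varepsilon_j^2)$. By (17), the vectors $g_T,\dots,g_{T+N}$ are pairwise $H_T$-orthogonal, so Lemma 3 applies. Their $W$-components have Euclidean norm at most $\eta R_j$. For $k=T+1,\dots,T+N$, set

$$\gamma_ka_k=N\eta^4R_j^2,\qquad x_{k+1}=x_k-\gamma_ks_k,\qquad f_{k+1}=f_k-\tfrac12\eta^4R_j^2.\tag{21}$$

To follow the matrices, normalize the two blocks of $A_T$ to the identity, rotate $W$ by $Z^T$, and divide gradients by $\ell$. Then $g_T=O(\varepsilon_j)$ and $g_{T+l}=e_l+O(\varepsilon_j)$. By (8), the first update gives $\bar A\oplus\mathcal R_{\alpha^2}[e_1]I+O(\varepsilon_j)$. The updates are locally Lipschitz, so the subsequent matrices and directions are within $O(\varepsilon_j)$ of those of the model chain, with fixed $E$-block $\bar A$.

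Return to Euclidean norms and use Lemma 3 and the bound on $\operatorname{cond}S$. For $T<k<l\le T+N+1$, we obtain

$$\|x_k^W-x_l^W\|=O(\sqrt{l-k}\,N\eta^3R_j),\qquad\|x_k^E-x_l^E\|=O(\varepsilon_1)R_j.\tag{22}$$

**Step 4. Leaving the cluster.** Apply Lemma 2 at index $T+N$ to the displacement $d'=x_{T+N+1}^E-P_{j+1}\in E$, computed from the actual position. By (22), $d'=d+O(\varepsilon_1)R_j$. The corresponding $\varkappa$ is positive by (17), and it is $O(\varepsilon_j)$. We obtain $g_{T+N+1}$, whose search direction is a positive multiple of $d'$. This proves (i) for the next stage. Stage $j$ consists of the points $x_1,\dots,x_{T+N+1}$.

Since $q$ is a multiple of $\bar Ad$, Lemma 2 and the first equation in (17) give

$$g_{T+N+1}=q+O(\varepsilon_1)R_j.\tag{23}$$

By (8), the final matrix is

$$\mathcal R_{\beta^2}[g_{T+N+1}^E]\bar A\ \oplus\ S^{1/2}ZBZ^TS^{1/2},\tag{24}$$

up to an error $O(\varepsilon_j)$ in the normalized coordinates of Step 3.

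Lemma 4(c) bounds the local condition number of its $E$-block in terms of $m,\alpha,\beta$ alone. The same is true of the local norm of the last gradient. Both bounds persist, within fixed factors, at index $j+1$. We can therefore choose $K$ in advance so that (ii) holds at every stage.

For $\Gamma$ large relative to $K$, the new $A_E$ is at least $8C_0$ times the old one. The norm of $S$ increases by a factor of at most $2C_0$. Hence $\varepsilon_{j+1}\le\varepsilon_j/2$. By (24), $Y$ changes by $O(\varepsilon_j)$. By (20), the new $\operatorname{cond}S$ is at most $(1+O(\varepsilon_j))\max\{\operatorname{cond}S,C_0^2\}$. Since $\sum_j\varepsilon_j\le2\varepsilon_1$, condition (iii) holds at every stage for small $\varepsilon_1$.

**Step 5. Displacement in $W$.** By (22) and $N\eta\le1$, the $W$-displacement during stage $j$ is $O(\eta^{3/2}R_j)$. Replacing $Z$ by $-Z$ reverses it.

Group the stages according to $\lfloor t_j\rfloor$. Choose each sign so that the new displacement has a nonpositive product with the sum of the preceding displacements in its group. A group has $O(\eta^{-2})$ stages, so its partial sums are $O(\eta^{1/2}R_j)$. These bounds decrease geometrically from group to group. Combining this with the triangle inequality over individual stages, we find that points of stages $i\ne j$ satisfy

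$$\|x_k^W-x_l^W\|=O\big(\bar R\min\{\eta^{1/2},\eta^{-1/2}t_{ij}\}\big).\tag{25}$$

**Step 6. Interpolation inequalities.** We claim that, for some $c_0\in(0,1/2)$ depending only on the rule, all pairs of constructed triples satisfy

$$D_{kl}\ge c_0\big(\|x_k-x_l\|^2+\eta^2\|g_k-g_l\|^2\big).\tag{26}$$

Each lower bound for $D_{kl}$ below is at least a positive multiple of $\eta^4\bar R^2$. The shears and the $O(\varepsilon_1)$ terms in (22) and (23) contribute $O(\varepsilon_1)\bar R^2$. They are absorbed by the choice of $\varepsilon_1$, and we omit them.

Every gradient of stage $j$ has the form $R_j(\lambda\nu_j+O(\eta))$ with $1\le\lambda\le M:=\mu^{-3T_0}$. We distinguish three cases.

*Case 1: $x_k$ belongs to stage $i$ and $x_l$ to stage $j\ne i$.* The $E$-component of each point is within $O(h)$ of its center in the local norm. By Step 1 and (14), the product of $g_l$ with either deviation is $O(h)\bar R^2t_{ij}$. By (25), the $W$-components contribute $O(\eta^{1/2})\bar R^2t_{ij}$. Taking account of (16) and (21), we get

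$$D_{kl}=F_i-F_j+\langle g_l^X,P_j-P_i\rangle+O(h+\eta^{1/2})\bar R^2t_{ij}.$$

We estimate the inner product using Lemma 4(b), Lemma 5(a), and the definitions of $q$ and $G$.

- If $i>j$, it is at least $\frac\chi2R_j(R_j-R_i)\ge2(F_j-F_i)$.
- If $i<j$ and $t_i\ge t_j-1/\omega$, it is nonnegative, with one possible exception. For the first gradient of stage $j$ and $i=j-1$, it is $O(h)\eta^2R_j^2$ by (i) and the choice of $u_1$.
- If $t_i<t_j-1/\omega$, its absolute value is at most an absolute constant times $M\omega^{-1}e^{-1/\omega}R_i^2$. We choose $\omega$ so that this is at most $(F_i-F_j)/4$.

Since $|F_i-F_j|\ge\chi\bar R^2t_{ij}/10$, small $h$ and $\eta$ give $D_{kl}\ge\chi\bar R^2t_{ij}/20$. By (14) and (25), both $\|x_k-x_l\|^2$ and $\eta^2\|g_k-g_l\|^2$ are $O(\bar R^2t_{ij})$. This proves (26) in this case.

*Case 2: both points belong to stage $j$, with $k<l$ and $k\le T$.* In units of $\eta^2R_j^2$, for $g=g_k$ or $g=g_l$,

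$$f_k-f_l=\frac{h^k}2+O(h^{k+1}+\eta),\qquad\langle g,x_k-x_l\rangle=h^k\frac{\langle g,s_k\rangle}{a_k}+O(h^{k+1}+\eta^{1/2}).$$

Since $s_k\in E$, estimate (18) also covers the gradients of the chain. Thus $D_{kl}$ and $D_{lk}$ are both at least $h^{T_0}\eta^2R_j^2/8$. Also $\|x_k-x_l\|=O(\eta R_j)$ and $\|g_k-g_l\|=O(R_j)$, which gives (26) for both orders of the pair.

*Case 3: both points belong to stage $j$, with $T<k<l$.* If $l\le T+N$, then (10) and (21) give

$$D_{kl}=\tfrac12(l-k)\eta^4R_j^2.$$

For $l=T+N+1$, this holds up to $O(\varepsilon_j)R_j^2$, because the last gradient is $O(\varepsilon_j)$ in the normalized coordinates. For the reverse order, (10) gives

$$D_{lk}\ge\gamma_ka_k-(f_k-f_l)\ge\tfrac12N\eta^4R_j^2\ge\tfrac12(l-k)\eta^4R_j^2.$$

By (22) and $N\eta\le1$, we have $\|x_k-x_l\|^2=O((l-k)\eta^4R_j^2)$. By (19) and (23), $\|g_k-g_l\|=O(\eta R_j)$. This completes the proof of (26).

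**Step 7. The function and its convergence rate.** Put

$$\eta=\frac{\sqrt2}{c_0\sqrt\kappa},\qquad n_0=2(m+r),\qquad N=\min\{n-m-r,\lfloor1/\eta\rfloor\},$$

and choose $\kappa_0$ so that $\eta$ is sufficiently small. Embed $E\oplus W$ in $\mathbb R^n$, extending the initial matrix by the identity, and number all points consecutively.

The data are bounded. By (26), Lemma 1 applies with $\rho=c_0$ and $L'=1/(c_0\eta^2)$. It gives an interpolating function with $L/\rho\le2/(c_0\eta)^2=\kappa$.

Every constructed step has $\gamma_k>0$ and $\langle g_{k+1},s_k\rangle=0$. It is therefore the unique exact line search step, and Algorithm 1 generates our trajectory. Since $g_k\to0$ and $f_k\to0$, inequality (1) gives $f^*=0$.

Every stage after stage $0$ contains more than $N$ points. Thus $x_k$ belongs to a stage $j\le1+k/N$. Using $t_{j+1}\le(j+1)\eta^2$, we obtain

$$f_k\ge F_{j+1}\ge f_0\exp\{-2\eta^2(2+k/N)\}\ge\tfrac12f_0\exp\{-2\eta^2k/N\}.$$

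Since $N$ is at least a constant multiple of $\min\{n,\sqrt\kappa\}$, this is (15). □

To compare the two theorems, define the worst-case exponent of Algorithm 1 with $H_0=I$ and exact search by

$$\mathcal E(n,\kappa)=\inf_{f,x_0}\ \liminf_{k\to\infty}\Big(-\frac1k\ln(f_k-f^*)\Big).$$

The infimum is over all initial points and all functions on $\mathbb R^n$ satisfying Condition 1 with $\kappa(f)\le\kappa$. A terminating run is assigned the value $+\infty$. Theorems 1 and 2 give the following.

**Corollary 1.** *Under Conditions 2 and 3, for $n\ge n_0$ and $\kappa\ge\kappa_0$,*

$$\frac{2\ln\delta}{(\alpha^2-1)\,n\kappa}\le\mathcal E(n,\kappa)\le\frac{C}{\kappa\min\{n,\sqrt\kappa\}}.$$

*If also $\kappa\ge n^2$, then $\mathcal E(n,\kappa)=\Theta(1/(n\kappa))$, with constants depending only on the parameter rule.*

## 7. Conclusions

The Newtonian property of the rank-two RSM holds with the first power of the irreducible condition number, in place of the second power obtained in [1]. The estimate needs no change to the metric correction and remains valid under the Wolfe conditions.

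For exact search, with constant parameters or the adaptive rule of [1], this power is optimal in every sufficiently large dimension. In particular, neither this method nor Shor's r-algorithm with exact search has a worst-case exponent proportional to $1/\sqrt\kappa$ there. When also $\kappa\ge n^2$, the factor $1/n$ is necessary. In that range, the worst-case exponent of the RSM is smaller by a factor of order $n$ than the one guaranteed for BFGS [8–10].

Our results do not determine the exact dependence on $n$ for $\kappa<n^2$, or the exact power of $\kappa$ in dimensions below $n_0$. We have not attempted to optimize $n_0$ or $\kappa_0$.
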